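# Poisson Matrix Completion with Feedback: Minimax Rates and the Number of Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the error in Poisson matrix completion can be reduced when later entries may be chosen after seeing earlier counts. Suppose that $m$ entries are observed from a matrix with larger dimension $d$ and entries at most $\alpha$. On the nuclear norm class of Cao and Xie with rank parameter $r$, the minimax mean squared error has order $\alpha^{3/2}\sqrt{rd/m}+\alpha^2rd/m$, with no logarithmic factor. The first term is the rate in their lower bound for a fixed set of entries. Without feedback, no design gets below order $\alpha^2\sqrt{rd/m}$, whereas two batches of observations attain the minimax rate for $m$ up to about $d^{4/3}$. We also find the minimax rates on the smaller Schatten classes. For exact rank $r$ and a logarithmic amount of oversampling, the rate is $\alpha rd/m+\alpha^2r/m$, with no incoherence assumption. Here two batches can be worse than optimal by a factor of order $\sqrt r$. All upper bounds are attained in polynomial time.

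## I. Introduction

In low-dose scanning and network monitoring, the observer often decides which entries of an intensity matrix to measure, and can use earlier counts in that decision. Completing the matrix involves two sources of error: the counts are noisy, and most entries are never seen. We ask how much of this error feedback can remove, and how many batches it takes.

Cao and Xie [1] studied $d_1\times d_2$ matrices with $\beta\le M_{ij}\le\alpha$ and $\|M\|_*\le\alpha\sqrt{rd_1d_2}$. Put $d=\max\{d_1,d_2\}$ and $t=rd/m$. For fixed $\alpha,\beta$ and Bernoulli sampling, they bounded the mean squared error by $O(\sqrt t\log(d_1d_2))$. For any fixed set of entries they proved a lower bound of order $\min\{1,\alpha^{3/2}\sqrt t\}$, under side conditions. Negahban and Wainwright [2] obtained the rate $t^{1-q/2}$, up to logarithms, for passive completion over Schatten-$q$ balls. For exact rank $r$ and Bernoulli sampling, McRae and Davenport [3] found the Poisson rate $\alpha t+\alpha^2t$, up to an additive logarithmic term. The larger term $\alpha^2t$ comes from the missing entries, and they ask whether incoherence can remove it.

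In this paper we keep the matrix classes and optimize the sampling. We obtain the following minimax errors per entry.

| Batches | Nuclear norm class | Rank at most $r$ |
|---|---|---|
| One | $\gtrsim\alpha^2\sqrt t$ | $\gtrsim\alpha^2t$ |
| Two | $\asymp\alpha^{3/2}\sqrt t+\alpha^2t$, if $m^{3/2}\log m\le rd^2$ | $\gtrsim\alpha t+\alpha^2r^{3/2}/m$, if $d_1=d_2$ and $m\le d^{3/2}/6$ |
| Unlimited | $\asymp\alpha^{3/2}\sqrt t+\alpha^2t$ | $\asymp\alpha t+\alpha^2r/m$, if $m\ge Crd\log(2\min\{\alpha,d\})$ |

Our contribution is the last two rows, together with the rates for the Schatten classes between the two columns. The first row adapts constructions from [3], [4] and is included for comparison.

The closest work on adaptive completion is by Krishnamurthy and Singh [5]. Like [6], it assumes incoherence on one side of the matrix. The bounds in [7] avoid incoherence but depend on the condition number and spikiness. The sublinear algorithms in [8], [9] rely on positive semidefiniteness. Lower bounds on the number of rounds are proved in [10] for general linear measurements, which is a different model.

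Our algorithm combines length-squared sampling [11], sampling from a residual [12], and leverage score sampling [13]. Its analysis uses only second moments, which is how we avoid logarithms. The reduction to two batches uses sample compression [14]. The lower bound for unlimited batches uses the adaptive Assouad argument of [15] and a Gaussian argument in the manner of [16].

Section II gives the model, Section III the bounds, and Section IV the algorithms. The proofs are in the appendices.

We write $\|X\|$, $\|X\|_F$ and $\|X\|_{1,1}$ for the spectral, Frobenius and entrywise $\ell_1$ norms. The $i$th row of $X$ is $X_i$, and its singular values are $\sigma_j(X)$. For real $k$, $[X]_k$ is the singular value decomposition truncated to $\lfloor k\rfloor$ terms. A bar denotes entrywise clipping to $[0,\alpha]$, and $\mathbf 1$ is the all-ones matrix. The constants $c,C>0$ are absolute, and $c_q,C_q$ depend only on $q$.

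## II. Formulation

### A. Matrix completion

Throughout, $d_1\le d_2=d$, $n=d_1d_2$, $r\ge4$ is an integer, and
$$\alpha\ge1,\qquad 0\le\beta\le\alpha/2,\qquad rd\le m\le n/8 .$$
For $0<q\le1$ define
$$\mathcal S_q=\Big\{M:\ \beta\le M_{ij}\le\alpha,\quad \sum_j\sigma_j(M)^q\le r^{1-q/2}(\alpha\sqrt n)^q\Big\}.$$
Thus $\mathcal S_1$ is the class in [1]. Let $\mathcal S_0$ consist of the matrices of rank at most $r$ with entries in $[\beta,\alpha]$.

The counts $Y_{ij}\sim\mathrm{Poisson}(M_{ij})$ are independent. A *scheme* reveals them in batches and then returns an estimate $\widehat M$. Each batch is a set of entries determined by the counts already revealed and a private random seed. As in [1], the budget is $\mathbb E|\Omega|\le m$, where $\Omega$ is the set of all revealed entries. It must hold for every $M$ in the class. Define
$$\mathcal R_b(q)=\inf_{\text{schemes with at most }b\text{ batches}}\ \sup_{M\in\mathcal S_q}\frac1n\mathbb E\|M-\widehat M\|_F^2 .$$

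### B. Matrix recovery

We also consider compressive measurements of the form used in [1]. A *mask scheme* sequentially chooses a bounded number of entrywise nonnegative matrices $A_i$. For each it observes a fresh count $y_i\sim\mathrm{Poisson}(\operatorname{tr}(A_i^\top M))$. The expected number of measurements and the expected exposure $\sum_i\|A_i\|_{1,1}$ must both be at most $m$. Every completion scheme is a mask scheme.

## III. Performance Bounds

Put
$$\eta=\frac1\alpha+\frac1d,\qquad \psi_0=\eta t,\qquad \psi_q=(\eta t)^{1-q/2}+t^{2/q-1}\quad(0<q\le1).$$

### A. Unlimited feedback

**Theorem 1 (Feedback; upper bound).**

(i) For $0<q\le1$, a scheme with $O(q^{-1}\log\log(4/t))$ batches satisfies
$$\frac1n\mathbb E\|M-\widehat M\|_F^2\le C_q\alpha^2\psi_q\qquad\text{for all }M\in\mathcal S_q .$$

(ii) Let $k\ge1$ and $m\ge Ckd\log(2\min\{\alpha,d\})$. There is a scheme such that, for every $M$ with entries in $[0,\alpha]$,
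$$\frac1n\mathbb E\|M-\widehat M\|_F^2\le C\Big(\frac{\|M-[M]_k\|_F^2}{n}+\frac{\alpha kd}{m}+\frac{\alpha^2k}{m}\Big).$$
With $k=r$, this is $C\alpha^2\psi_0$ on $\mathcal S_0$.

**Theorem 2 (Feedback; lower bound).** For $0\le q\le1$,
$$\mathcal R_\infty(q)\ge c_q\alpha^2\psi_q .$$
The bound also holds for all mask schemes if $\eta$ is replaced by $1/\alpha$.

The proof uses three families of matrices. The first is hidden by Poisson noise. The second has more parameters than there are measurements. The third contains a few bright segments that are too short to find.

**Remark 1.** Since $t\ge1/d$, we have $\sqrt{t/d}\le t$. Hence
$$\mathcal R_\infty(1)\asymp\alpha^{3/2}\sqrt t+\alpha^2t,$$
and arbitrary masks do no better than single entries. The rate $\alpha^{3/2}\sqrt t$ from [1] is therefore attainable exactly when $m\gtrsim\alpha rd$.

### B. A fixed number of batches

**Theorem 3 (One batch; lower bound).** For $0\le q\le1$, $\mathcal R_1(q)\ge c\alpha^2t^{1-q/2}$.

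Thus feedback gains a factor of order at least $\min\{\sqrt\alpha,t^{-1/2}\}$ on $\mathcal S_1$. Under the condition of Theorem 1(ii), it gains a factor of order at least $\min\{\alpha,d\}$ on $\mathcal S_0$. When sampling is sparse, one use of feedback can give the entire gain.

**Theorem 4 (Two batches; upper bound).** Both error bounds of Theorem 1 are attained by two-batch schemes, with an additional term $C\alpha^2\sqrt m\,(\log m)/d$. In particular,
$$\mathcal R_2(1)\asymp\mathcal R_\infty(1)\qquad\text{whenever }m^{3/2}\log m\le rd^2 .$$

Some additional term is unavoidable.

**Theorem 5 (Two batches; lower bound).** If $d_1=d_2=d$ and $m\le d^{3/2}/6$, then
$$\mathcal R_2(0)\ge2^{-12}\,\frac{\alpha^2r^{3/2}}m .$$

The proof hides a few unpredictable columns among many columns that share a low-rank structure. All of them are supported on one small, unknown set of rows. The first batch finds few of these rows and can rarely tell the two kinds of column apart.

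**Remark 2.** Take $\alpha\ge d$, $r=\lfloor d^{1/4}\rfloor$ and $m=\lfloor d^{3/2}/6\rfloor$, with $d_1=d_2=d$ large. Two batches have error at least $c\alpha^2d^{-9/8}$. By (4) below with $J=5$, thirteen batches attain the minimax order $\alpha^2d^{-5/4}$.

## IV. Algorithms

### A. The correction step

The basic step probes for rows on which the current estimate is poor. It reads these rows to find a subspace for the correction, and then reads columns to estimate the correction.

**Algorithm 1.** The input consists of reals $1\le k\le N\le d_1$ and a matrix $X$ of rank at most $k$. Put $p=N/d_1$, $V=X-\bar X$ and $w_{ij}=(\bar Y_{ij}-\bar X_{ij})^2$. All coins are independent.

1. Reveal two independent probe sets $\Omega',\Omega''$, each containing every entry independently with probability $p$. Set
$$\hat w=\frac1p\sum_{(i,j)\in\Omega'}w_{ij},\qquad \theta=\alpha^2+\frac{\hat w+\|V\|_F^2}{d_1}.$$
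2. Mark each $(i,j)\in\Omega''$ with probability $w_{ij}/\theta$. Select row $i$ if it contains a marked entry, or if a coin of bias $p_i=\min\{1,p(1+\|V_i\|^2/\theta)\}$ shows heads. Given $\theta$, rows are selected independently, with probabilities
$$\pi_i=1-(1-p_i)\prod_j(1-pw_{ij}/\theta).$$
3. Reveal the selected rows, which makes their $\pi_i$ computable. Let $S$ be diagonal, with $S_{ii}=\pi_i^{-1/2}$ on selected rows and zero elsewhere. Let $\Pi$ be the orthogonal projector onto the row space of $[S(Y-X)]_{2k}$, and let $\ell$ be its rank.
4. Draw $\lceil N\rceil$ columns independently with probabilities $\Pi_{jj}/\ell$, and reveal them. Let $\widehat G$ be the average over the draws $j$ of $(\ell/\Pi_{jj})(Y-X)e_je_j^\top\Pi$. If $\ell=0$, set $\widehat G=0$.
5. Return $X^+=[X+\widehat G]_k$.

The schemes of Theorem 1 start at $X=0$ and repeat this step with the parameters given in Appendix A. All probe sets can be revealed in the first batch, so $J$ steps take $2J+1$ batches.

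### B. Reduction to two batches

We run all the steps on a small submatrix and then extend the result.

**Algorithm 2.** Put $u=\lfloor\sqrt{m/2}\rfloor$.

1. Independently choose uniform sets $\mathcal I$ of $\min\{u,d_1\}$ rows and $\mathcal J$ of $u$ columns. Reveal $Y_{\mathcal I,\mathcal J}$.
2. Run the scheme of Theorem 1 on this submatrix, keeping the step parameters chosen for the full matrix. Let $X$ be its output. Let $\mathcal I_0$ and $\mathcal J_0$ collect the rows and columns chosen in steps 2 and 4 of Algorithm 1.
3. Reveal these rows and columns of the full matrix. With $\dagger$ denoting the pseudoinverse, return
$$\widehat M=\overline{Y_{:,\mathcal J_0}\,W\,Y_{\mathcal I_0,:}},\qquad W=Y_{\mathcal I,\mathcal J_0}^{\dagger}\,X\,Y_{\mathcal I_0,\mathcal J}^{\dagger}.$$

## V. Conclusions

We have found the minimax error of Poisson matrix completion over all sequential designs, up to constants. On the class in [1], two batches are optimal when sampling is sparse, while for exact rank two batches can fall short by a polynomial factor. We have not determined the exact two-batch rate on $\mathcal S_0$, or whether two batches suffice on $\mathcal S_1$ for every $m$. We also do not know whether the logarithm in the condition of Theorem 1(ii) is needed.

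## Appendix A. Proofs of the Upper Bounds

We state three lemmas, deduce Theorems 1 and 4, and then prove the lemmas. Write $Z=Y-M$.

**Lemma 1 (One step).** Fix $Y$, the input $X$, and $M$ with entries in $[0,\alpha]$. In expectation, Algorithm 1 uses at most $2Nd$ probes and chooses at most $5N$ rows and columns. Moreover,
$$\mathbb E\|X^+-M\|_F^2\le C\Big(\|M-[M]_k\|_F^2+\frac kNF\Big),$$
where $F=\|M-X\|_F^2+d_1(\|Z\|^2+\alpha^2)$.

**Lemma 2 (Noise).** $\mathbb E\|Z\|^2\le C\alpha d$.

**Lemma 3 (Extension from a sample).** Let $u\ge2$. Fix vectors $z_1,\dots,z_K$ of a common dimension at most $u$, and numbers $\mu_1,\dots,\mu_K\in[0,\alpha]$. Put $f_v(i)=(\overline{\langle z_i,v\rangle}-\mu_i)^2/\alpha^2$. If $\mathcal I$ is a uniform set of $\min\{u,K\}$ indices, then
$$\mathbb E\sup_v\Big[\frac1K\sum_{i}f_v(i)-\frac2{|\mathcal I|}\sum_{i\in\mathcal I}f_v(i)-\frac{C\|v\|_0\log u}{u}\Big]\le\frac{C\log u}u,$$
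where $\|v\|_0$ counts the nonzero coordinates of $v$.

**Proof of Theorem 1.** Put $N=m/(20d)$. We run Algorithm 1 with parameters $(k_j,N_j)$, where $k_j$ is nondecreasing and $\sum_jN_j\le2N$. The expected cost is at most $14Nd\le m$.

Let $\varepsilon_j$ be the expected squared error after step $j$, divided by $\alpha^2n$. Put $\tau_k=\|M-[M]_k\|_F^2/(\alpha^2n)$. By Lemmas 1 and 2, for an absolute constant $C_0\ge1$,
$$\varepsilon_0\le1,\qquad \varepsilon_j\le C_0\Big[\tau_{k_j}+\frac{k_j}{N_j}(\varepsilon_{j-1}+\eta)\Big].\tag{1}$$

*Part (i).* Put $s=2/q-1$ and $\vartheta=s/(s+1)$. For any $k>0$, every singular value of index greater than $k$ satisfies $\sigma^q\le k^{-1}\sum_j\sigma_j^q$. Summing $\sigma^{2-q}\sigma^q$ over these values gives $\tau_k\le(r/k)^s$ on $\mathcal S_q$. Now fix
$$k=\min\Big\{\frac N{2^{s+2}C_0},\ r(\eta t)^{-q/2}\Big\}.$$
Then $(r/k)^s\le C_q\psi_q$. If $k\le r$, returning zero suffices.

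Otherwise put $x=r/k$, and let $J\ge1$ be the least integer with $x^{\vartheta^J}\ge1/2$. Since $x\ge t$, we have $J=O(q^{-1}\log\log(4/t))$. For $0\le j\le J$ set
$$k_j=2^{j-J}x^{\vartheta^j}k,\qquad N_j=2^{j-J}N .$$
Skip the initial steps with $k_j\le r$, which include $j=0$. We claim that
$$\varepsilon_j\le28C_0(r/k_j)^s.\tag{2}$$
This is immediate for the skipped steps. For the others, $(s+1)\vartheta=s$ gives
$$\frac{k_j}{N_j}\Big(\frac{k_j}{k_{j-1}}\Big)^s=\frac{2^sk}N\le\frac1{4C_0}.\tag{3}$$
Also $\eta t\le(r/k)^{s+1}$, so $k_j\eta/N_j\le20(k/r)\eta t\le20(r/k_j)^s$. Substitution in (1) gives (2) by induction, since $1+7+20=28$. Finally $k_J\ge k/2$, which proves (i).

*Part (ii).* Keep $k_j=k$. Take $J$ steps with $N_j=N/J$, followed by one step with $N_{J+1}=N$. If $\lambda=C_0kJ/N\le1/2$, then (1) gives $\varepsilon_J\le2C_0\tau_k+\eta+\lambda^J$. Hence
$$\varepsilon_{J+1}\le2C_0\tau_k+20C_0\frac{kd}m(2\eta+\lambda^J).\tag{4}$$
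Choose $J=\lceil\log_2(2\min\{\alpha,d\})\rceil$. The condition on $m$ ensures that $\lambda\le1/2$, and then $\lambda^J\le\eta$. ∎

**Proof of Theorem 4.** The first batch costs at most $m/2$. By Lemma 1, $\mathbb E(|\mathcal I_0|+|\mathcal J_0|)\le10N=m/(2d)$, so the second batch has expected cost at most $m/2$. The step parameters are admissible on the submatrix because $m/d\le\min\{d_1,\sqrt{m/8}\}\le|\mathcal I|$.

Let $\varepsilon_j'$ be the normalized expected error on the submatrix. The restriction of $[M]_k$ has rank at most $k$, so the normalized rank-$k$ approximation error of $M_{\mathcal I,\mathcal J}$ has mean at most $\tau_k$. Thus $\varepsilon_j'$ satisfies (1) with $\eta+1/u$ in place of $\eta$. Both schedules have $C_0k_j/N_j\le1/2$, so $\varepsilon_j'-1/u$ satisfies (1) itself. The bounds (2) and (4) therefore hold on the submatrix with an additional $1/u$.

By induction on the steps, the row space of $X$ lies in that of $Y_{\mathcal I_0,\mathcal J}$, and its column space lies in that of $Y_{\mathcal I,\mathcal J_0}$. Consequently $\widehat M_{\mathcal I,\mathcal J}=\bar X$. Clipping does not increase the error.

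Each column of $\widehat M$ has the form $i\mapsto\overline{\langle Y_{i,\mathcal J},v\rangle}$ with $\|v\|_0\le|\mathcal J_0|$. Condition on $Y$ and $\mathcal J$, and apply Lemma 3 to each column in $\mathcal J$. This bounds the average error on these entire columns by twice the average error on the submatrix, plus the penalty in the lemma.

Likewise, each row of $\widehat M$ has the form $j\mapsto\overline{\langle Y_{\mathcal I,j},v\rangle}$ with $\|v\|_0\le|\mathcal I_0|$. Condition on $Y$ and $\mathcal I$, and apply Lemma 3 to every row, with random set $\mathcal J$. Together the two applications give
$$\frac{\mathbb E\|\widehat M-M\|_F^2}{\alpha^2n}\le4\varepsilon'_{\rm final}+\frac{C\log u}u\,\mathbb E(1+|\mathcal I_0|+|\mathcal J_0|).$$
The last term and $1/u$ are both at most $C\sqrt m(\log m)/d$. This is at most $Ct$ when $m^{3/2}\log m\le rd^2$, so the final assertion follows from Theorem 2. ∎

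**Proof of Lemma 1.** Put $G=M-X$, $w_i=\sum_jw_{ij}$ and $w=\sum_iw_i$. Since clipping is a projection onto a box containing $M$,
$$\|V\|_F\le\|G\|_F,\qquad w\le\|Y-X\|_F^2\le2\|G\|_F^2+2d_1\|Z\|^2 .\tag{5}$$
Let $x_i=p(\theta+\|V_i\|^2+w_i)/\theta$. The formula for $\pi_i$ gives $p\le\pi_i\le x_i$ and $1-\pi_i\le e^{-x_i}$. Hence $(1-\pi_i)/\pi_i\le1/x_i$.

*Cost.* Let $\hat w^{ij}$ be $\hat w$ with the $(i,j)$ term removed. We have $\alpha^2d_1\ge w_{ij}/p$. Therefore, with $0/0=0$,
$$\mathbb E\frac{w_{ij}}{\hat w+\alpha^2d_1}\le\mathbb E\frac{w_{ij}}{\hat w^{ij}+w_{ij}/p}=\mathbb E\frac{\mathbb I\{(i,j)\in\Omega'\}\,w_{ij}/p}{\hat w}.$$
The right sides sum to at most one, so $\mathbb E(w/\theta)\le d_1$. Also $\|V\|_F^2/\theta\le d_1$. Thus $\mathbb E\sum_i\pi_i\le3pd_1=3N$. At most $2N$ columns are drawn, and the expected number of probes is $2pn=2Nd$.

*The row space.* Write $G=L+T$ with $L=[G]_{2k}$. Since $[M]_k-X$ has rank at most $2k$, we have $\|T\|_F\le\|M-[M]_k\|_F$. Each $L_i$ is a projection of $G_i$, and $G=(M-\bar Y)+(\bar Y-\bar X)-V$. Hence
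$$\|L_i\|^2\le3(\|Z\|^2+w_i+\|V_i\|^2),\qquad \frac{1-\pi_i}{\pi_i}\|L_i\|^2\le\frac3p(\|Z\|^2+\theta).$$
Let $P$ project onto the column space of $L$, and put $U=P(\mathrm{Id}-S^2)L$. Given $\theta$, the matrix $U$ is a sum of independent centered terms, one for each row. By (5), $d_1(\|Z\|^2+\mathbb E\theta)\le3F$. Since $\operatorname{tr}P\le2k$,
$$\mathbb E\|U\|_F^2=\mathbb E\sum_iP_{ii}\frac{1-\pi_i}{\pi_i}\|L_i\|^2\le\frac{18kF}N.\tag{6}$$

Put $Q=\mathrm{Id}-\Pi$. Since $PL=L$,
$$\|LQ\|_F^2-\|SLQ\|_F^2=\langle LQ,UQ\rangle\le\tfrac12\|LQ\|_F^2+\tfrac12\|U\|_F^2 .\tag{7}$$
This holds for every realization, so the dependence of $Q$ on $S$ does not matter.

Next let $H=[S(Y-X)]_{2k}-SL$, which has rank at most $4k$. Optimality of the truncated decomposition gives $\|H\|_F^2\le2\langle H,ST+SZ\rangle$. Since $SLQ=-HQ$,
$$\|SLQ\|_F\le\|H\|_F\le2\|ST\|_F+4\sqrt k\,\|SZ\|.$$
Here $\mathbb E\|ST\|_F^2=\|T\|_F^2$ and $\|SZ\|^2\le\|Z\|^2/p\le F/N$. Combining this with (6) and (7),
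$$\mathbb E\|LQ\|_F^2\le16\|T\|_F^2+82kF/N .\tag{8}$$

*The correction.* Given $\Pi$, each term averaged in $\widehat G$ has mean $(Y-X)\Pi$. Its squared Frobenius norm has mean at most $\ell\|Y-X\|_F^2\le4kF$. Hence $\mathbb E\|\widehat G-(Y-X)\Pi\|_F^2\le4kF/N$. Also $\|Z\Pi\|_F^2\le2k\|Z\|^2\le2kF/N$. The identity
$$\widehat G-G=\big(\widehat G-(Y-X)\Pi\big)+Z\Pi-LQ-TQ$$
and (8) now give $\mathbb E\|\widehat G-G\|_F^2\le C(\|T\|_F^2+kF/N)$. Finally, $X^+$ is at least as close to $X+\widehat G$ as $[M]_k$ is, so
$$\|X^+-M\|_F\le\|M-[M]_k\|_F+2\|\widehat G-G\|_F .\qquad∎$$

**Proof of Lemma 2.** For independent centered entries, Latała's inequality [17] states that
$$\mathbb E\|Z\|\le C\Big[\max_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EZ_{ij}^4\Big)^{1/4}\Big].$$
Since $\mathbb EZ_{ij}^2\le\alpha$ and $\mathbb EZ_{ij}^4\le4\alpha^2$, this is at most $C\sqrt{\alpha d}$.

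Let $Z'$ be an independent copy of $Z$, and let $a,b$ be leading unit singular vectors of $Z$. Replacing $Z_{ij}$ by $Z'_{ij}$ lowers $\|Z\|$ by at most $|a_ib_j(Z_{ij}-Z'_{ij})|$. The Efron–Stein inequality gives
$$\operatorname{Var}\|Z\|\le\mathbb E\max_{i,j}(Z_{ij}-Z'_{ij})^2\le\Big(\sum_{i,j}\mathbb E(Z_{ij}-Z'_{ij})^4\Big)^{1/2}\le4\alpha d .\qquad∎$$

**Proof of Lemma 3.** The claim is trivial if $K\le u$. Otherwise, first sample $u$ indices with replacement. Let $\nu$ be the uniform measure and $\nu_u$ the empirical measure. Suppose that a class of sets induces at most $\Gamma$ patterns on any $2u$ points. The Vapnik–Chervonenkis relative deviation inequality [18, Theorem 5.1] states that, except with probability $4\Gamma e^{-u\delta^2/4}$, every set $B$ in the class satisfies $\nu(B)-\nu_u(B)\le\delta\sqrt{\nu(B)}$. This implies $\nu(B)\le2\nu_u(B)+\delta^2$.

For $\|v\|_0=s$ and $y\ge0$, the set $\{f_v>y^2/\alpha^2\}$ equals
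$$\{\langle z_i,v\rangle>\mu_i+y,\ \alpha>\mu_i+y\}\cup\{\langle z_i,v\rangle<\mu_i-y,\ 0<\mu_i-y\}.$$
For each support of $v$, this is built from four halfspaces in $\mathbb R^{s+1}$. By Sauer's lemma we may take $\Gamma=u^s(2u+1)^{4(s+2)}$. With $\delta^2=C((s+1)\log u+x)/u$, the exceptional probability is at most $2^{-s-1}e^{-x}$. Integrate over the level sets of $f_v$, take a union bound over $s$, and integrate the tail over $x\ge0$. This proves the claim for sampling with replacement.

To remove replacement we use Hoeffding's comparison argument. Continue sampling until $u$ distinct indices have appeared, and call this set $\mathcal I$. By symmetry, $\mathbb E[\nu_u\mid\mathcal I]$ is uniform on $\mathcal I$. The supremum is convex in the empirical measure, so Jensen's inequality finishes the proof. ∎

## Appendix B. Proofs of the Lower Bounds

All our test matrices have the form
$$M=\tfrac\alpha2\mathbf 1+\gamma\alpha\Delta,\qquad 0<\gamma\le\tfrac12,\quad 0\le\Delta_{ij}\le1 .$$
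For $0<x\le1$ put $\rho(x)=\lfloor\frac r2x^{-q/2}\rfloor$, so that $\rho(x)\ge\frac r4x^{-q/2}$.

**Lemma 4 (Membership).** If $\operatorname{rank}\Delta\le\rho\le\rho(x)$ and $\gamma^2\|\Delta\|_F^2\le\rho xn/r$, then $M\in\mathcal S_q$.

*Proof.* The entries lie in $[\alpha/2,\alpha]$. For $q=0$ the rank is at most $1+r/2\le r$. For $0<q\le1$, the function $\sum_j\sigma_j^q$ is subadditive by Rotfel'd's inequality [19, Ch. IV]. Together with Hölder's inequality this gives
$$\frac{\sum_j\sigma_j(M)^q}{(\alpha\sqrt n)^q}\le1+\rho^{1-q/2}(\rho x/r)^{q/2}\le1+\tfrac12r^{1-q/2}\le r^{1-q/2}.\qquad∎$$

For an integer $\rho\le d_1$, the *$\rho$-grid* consists of $\rho$ disjoint bands of $\lfloor d_1/\rho\rfloor$ rows. A *cell* is the intersection of a band with one column. There are $\rho d$ cells, each with $v$ entries, where $n/(2\rho d)\le v\le n/(\rho d)$. Put $\kappa=\lceil8m/d\rceil$, so that $8r/t\le\kappa\le9r/t$ and $\kappa\le d_1$.

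We use the standard two-point bound. Suppose that two test matrices differ by switching $\Delta$ from 0 to 1 on one cell. On any set of entries containing this cell, the average of their expected squared errors is at least
$$\tfrac14\gamma^2\alpha^2v\,(1-\mathrm{TV}),\tag{9}$$
where TV is the total variation distance between the two laws of the seed and observations.

**Proof of Theorem 2.** It suffices to prove each term separately, since the largest of three terms is at least their average. Parts (a) and (b) apply to mask schemes.

*(a) The term $t^{2/q-1}$, for $q>0$.* Take $x=(t/18)^{2/q}$ and $\gamma^2=\kappa x/r$. Then $\kappa\le\rho(x)$ and $c_qt^{2/q-1}\le\gamma^2\le1/4$. Give the $L=\kappa d\ge8m$ cells of the $\kappa$-grid independent uniform values $\omega_l\in[0,1]$, and set $\Delta=0$ elsewhere. Lemma 4 applies. Averaging $(\widehat M_{ij}-\alpha/2)/(\gamma\alpha)$ over each cell gives an estimate $\hat\omega$ with
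$$\|M-\widehat M\|_F^2\ge\gamma^2\alpha^2v\|\omega-\hat\omega\|^2 .$$

Stop the scheme before it exceeds $L/2$ measurements. By Markov's inequality this changes its output with probability at most $1/4$. Give it the exact means of its measurements, from which it can simulate the counts. It then makes at most $L/2$ adaptive linear measurements of $\omega$. Extend it to all $\omega\in\mathbb R^L$ by treating negative means as zero in the simulation.

If $\omega$ were standard Gaussian, its conditional law given the seed and measurements would be a standard Gaussian on an affine subspace of dimension at least $L/2$. This gives $\mathbb E e^{-\lambda\|\omega-\hat\omega\|^2}\le(1+2\lambda)^{-L/4}$ for $\lambda>0$. The uniform density on the cube is at most $(2\pi e)^{L/2}$ times the Gaussian density. Under the uniform prior, therefore,
$$\mathbb P\big(\|\omega-\hat\omega\|^2\le L/\lambda\big)\le\big[e\sqrt{2\pi e}\,(1+2\lambda)^{-1/4}\big]^L\le\tfrac14$$
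for a large absolute $\lambda$. With probability at least $1/2$, the original scheme thus has squared error at least $\gamma^2\alpha^2n/(2\lambda)$.

*(b) The term $(t/\alpha)^{1-q/2}$.* Take $x=t/\alpha$ and $\rho=\rho(x)$. If $\rho>d_1$, then $q>0$, and $d_1\ge8r/t$ gives $x^{q/2}<t$. In that case $x^{1-q/2}<t^{2/q-1}$ and (a) suffices.

Otherwise put independent fair bits on the cells of the $\rho$-grid, with $\gamma^2=\rho x/(16r)\le1/4$. Lemma 4 applies. The Kullback–Leibler divergence between Poisson laws of means $a$ and $b$ is at most $(a-b)^2/b$. By the chain rule and the log-sum inequality, flipping one bit gives a divergence of at most $2\gamma^2\alpha$ times the expected exposure of its cell. Averaged over the cells and the prior, this is at most
$$2\gamma^2\alpha m/(\rho d)=1/8 .$$
By Pinsker's and Jensen's inequalities, the average TV is at most $1/4$. Summing (9) gives an error per entry of at least $c\gamma^2\alpha^2\ge c\alpha^2x^{1-q/2}$.

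*(c) The term $(t/d)^{1-q/2}$.* Take $x=t/d=r/m$, $\gamma=1/2$ and $L=\rho(x)\le m/2$. From the cells of the $\kappa$-grid form $L$ disjoint groups of $H=\lfloor\kappa d/L\rfloor$ cells, so that $LH\ge7m$. Independently for each group, leave it empty with probability $1/2$, and otherwise set $\Delta=1$ on one uniformly chosen cell. Lemma 4 applies with $\rho=L$.

Let $n_l$ count the observations in group $l$. Filling one cell of an empty group changes the law of the observations, in total variation, by at most the probability of visiting that cell when the group is empty. The average TV for group $l$ is therefore at most
$$\mathbb E[n_l\mid\text{group }l\text{ is empty}]/H\le2\,\mathbb En_l/H .$$
Its average over $l$ is at most $2m/(LH)\le2/7$. Since $v\ge n/(18m)$, summing (9) gives an error per entry of at least $c\alpha^2L/m\ge c\alpha^2x^{1-q/2}$. ∎

**Proof of Theorem 3.** The law of $\Omega$ does not depend on $M$. In the $\kappa$-grid, choose the $\rho=\rho(t)\le\kappa$ bands with the fewest expected observations. Together they receive at most $m\rho/\kappa\le\rho d/8$ observations in expectation. Put independent fair bits on their cells and zero elsewhere, with $\gamma=1/2$. Lemma 4 applies with $x=t$.

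On average at least $7\rho d/8$ of these cells are never visited. Each contributes expected squared error at least $\alpha^2v/16$. The error per entry is thus at least $c\alpha^2\rho/\kappa\ge c\alpha^2t^{1-q/2}$. ∎

**Proof of Theorem 5.** Put
$$N=\frac md,\quad k=\Big\lfloor\frac{r-1}2\Big\rfloor,\quad H=\Big\lceil\frac{8N}k\Big\rceil,\quad K=kH,\quad a=\frac{\sqrt k}{4N}.$$
Then $r/4\le k\le N$, $8N\le K\le9N$ and $NK/d\le1/4$.

*The prior.* Choose a uniform list of $K$ distinct columns $j(l,h)$, arranged in groups $l=1,\dots,k$ with positions $h=1,\dots,H$. Independently make each row *active* with probability $a$, and give it a uniform label in $\{1,\dots,k\}$. Take $\gamma=1/2$, and let $\Delta$ vanish except where an active row meets a listed column. Listed columns are of two kinds:

- A *tied* column has one fair bit for each label, and each active row copies the bit of its label.
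- A *free* column has a separate fair bit for each active row.

All bits are independent. Independently for each group, all its columns are tied with probability $1/2$. Otherwise one uniformly chosen column is free and the rest are tied.

The tied columns span at most $k$ dimensions, and there are at most $k$ free columns. Hence $\operatorname{rank}M\le2k+1\le r$. Write $\mathbb P_{l,h}$ for the law given that $j(l,h)$ is free, and $\mathbb P_{l,0}$ for the law given that group $l$ is entirely tied.

*The first batch.* Let $\Omega_1,\Omega_2$ be the two batches. Call a row *exposed* if $\Omega_1$ meets it in a listed column. Call a column *crowded* if $\Omega_1$ meets it in two active rows with the same label.

The average over rows of the probability of being exposed is at most $(m/d)(K/d)\le1/4$. A column containing $s$ entries of $\Omega_1$ is crowded with probability at most $\min\{1,s^2a^2/k\}\le sa/\sqrt k$. Since $j(l,h)$ is uniform, it is crowded with probability at most $Na/\sqrt k=1/4$.

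Let $B_{i,l,h}$ be the event that row $i$ is active and unexposed and that $j(l,h)$ is not crowded. This event is independent of which columns are free. Given the seed and the list, the activity of an unexposed row affects neither the first-batch counts nor the crowding of listed columns. Therefore
$$\sum_{i,l,h}\mathbb P_{l,h}(B_{i,l,h})\ge adK/2 .\tag{10}$$

*The second batch.* Condition on the seed, the list, the activities and the labels. If $j=j(l,h)$ is not crowded, its observed active rows carry independent fair bits, whether it is tied or free. In that case the first-batch counts have the same conditional law under $\mathbb P_{l,h}$ and $\mathbb P_{l,0}$, and so does $\Omega_2$. Hence
$$\begin{aligned}
\mathbb P_{l,h}\big(B_{i,l,h},\ (i,j)\in\Omega_2\big)
&\le\mathbb P_{l,0}\big(i\text{ active and unexposed},\ (i,j)\in\Omega_2\big)\\
&\le a\,\mathbb P_{l,0}\big((i,j)\in\Omega_2\big)\\
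&\le2a\,\mathbb P\big((i,j)\in\Omega_2\big).
\end{aligned}$$
The second inequality again uses that the activity of an unexposed row does not affect the first batch. The sum of these probabilities over $i,l,h$ is at most $2am\le adK/4$.

Each listed column is free with probability $1/(2H)$. By (10), the expected number of bits in free columns whose entries are never observed is at least
$$\frac1{2H}\cdot\frac{adK}4=\frac{k^{3/2}d}{32N}.$$
On the event that such an entry is never observed, its bit is independent of the seed and all revealed counts. It therefore contributes expected squared error at least $\alpha^2/16$. Dividing by $d^2$ gives
$$\mathcal R_2(0)\ge\frac{\alpha^2k^{3/2}}{512\,m}\ge2^{-12}\,\frac{\alpha^2r^{3/2}}m .\qquad∎$$
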